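\documentclass[reqno,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage[left=2.5cm,right=2.5cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fL}{\mathfrak{L}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
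\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Controllability of lattice gauge theory]
{Approximate controllability up to symmetries of $SU(N)$ gauge theory on periodic lattices by its coupling constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the untruncated Kogut--Susskind Hamiltonian of pure $SU(N)$ gauge theory, $N\geq2$, on a finite periodic cubic lattice of dimension at least two and side at least five. The only control is the coupling constant. We prove that a unitary operator is a strong limit of propagators if and only if it commutes with gauge transformations, center symmetries, lattice symmetries and charge conjugation. Any two values of the coupling suffice when the time is free. The time can be taken arbitrarily small when the coupling ranges over $(0,\infty)$. In particular, these symmetries generate all bounded conserved quantities that do not depend on the coupling. The main step shows that one function, the Wilson action, generates a dense space of symmetric phases under the carr\'e du champ. It rests on a reconstruction of the gauge field from the frequencies of the Wilson action along geodesics.
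\end{abstract}

\maketitle

\section{Introduction and main results}
\label{sec:intro}

Throughout the paper, $N\geq2$, $d\geq2$ and $L\geq5$ are integers. Let $\sV$, $\sE$ and $\sP$ be the sets of vertices, links and plaquettes (elementary squares) of the lattice $(\Z/L\Z)^d$. Each link $e$ is oriented from $o(e)$ to $t(e)$, and $\bar e$ is the reversed link. We give $G=SU(N)$ the bi-invariant metric $\langle X,Y\rangle=-\tr(XY)$ on $\g=\mathfrak{su}(N)$. A gauge field is a point $x=(x_e)$ of the compact Lie group $M:=G^{\sE}$. Put $x_{\bar e}=x_e^{-1}$, and let $x_p$ be the holonomy of $p$, that is, the ordered product of the link variables around it. Given numbers $\beta_p>0$, the Wilson action is
\[W:=\sum_{p\in\sP}W_p,\qquad W_p(x):=\beta_p\Re\tr x_p .\]
The standard choice is $\beta_p=1$ for all $p$. We study the Schr\"odinger equation
\begin{equation}
\label{eq:KS}
i\partial_t\psi(t)=H(g(t))\psi(t),\qquad H(g):=-g^2\Delta-g^{-2}W,\qquad \psi(t)\in L^2(M,\C),
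\end{equation}
where the coupling $g(t)>0$ is piecewise constant. Up to normalization, $H(g)$ is the Hamiltonian of Kogut and Susskind \cite{KS75}. A change of time turns \eqref{eq:KS} into a bilinear equation with drift $-\Delta$ and the single controlled potential $W$.

The following isometries of $M$ preserve $W$:
\begin{itemize}
\item \emph{gauge transformations} $x_e\mapsto k_{o(e)}x_ek_{t(e)}^{-1}$, where $k\in G^{\sV}$;
\item \emph{center symmetries} $x_e\mapsto z_ex_e$, where every $z_e$ is central and $z_p=1$ for all $p$;
\item \emph{lattice symmetries}, induced by the graph automorphisms that permute the plaquettes and preserve $(\beta_p)$;
\item \emph{charge conjugation} $x_e\mapsto\overline{x_e}$.
\end{itemize}
They generate a compact group $\cS$ of isometries, whose identity component consists of the gauge transformations. Every propagator of \eqref{eq:KS} commutes with the action of $\cS$ on $L^2(M)$. We show that this is the only constraint.

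\subsection{Literature review}
Bounded control operators do not give exact controllability on the unit sphere of $L^2$ \cite{BMS82}, so one asks for approximation. With one control and discrete spectrum, approximate controllability holds under non-resonance and coupling conditions \cite{CMSB09}, and these conditions are generic \cite{MS10}. They are hard to check for a prescribed model with symmetries. Results of that kind on a compact group include those for rotating molecules on $SO(3)$ \cite{CP22,Poz22}, where the spectrum is explicit or is treated by perturbation.

A second approach is the saturation method. It was introduced for additive controls in \cite{AS05} and adapted to bilinear Schr\"odinger equations in \cite{DN25,CP23}. Beauchard and Pozzoli \cite{BP25} passed from phases to arbitrary states by means of gradient flows. Parada \cite{Par26} constructed finite saturating families on compact connected Lie groups and normal homogeneous spaces, using matrix coefficients and their weights. General closed manifolds are treated in \cite{BDP26}.

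Our starting point is that $H(g)$ lies in the setting of \cite{Par26}: the electric energy $-\Delta$ is the Casimir operator of $M$, and each $W_p$ is a real matrix coefficient. The theorem of \cite{Par26} does not apply to \eqref{eq:KS}, however. Its space of potentials is invariant under a transitive group. Such a space must contain potentials that violate gauge invariance, and its dimension grows with the lattice. Here there is one potential, and it is prescribed.
\medskip

\noindent The question is thus: \emph{what can be generated from the electric and magnetic energies of a lattice gauge theory alone?} For $SU(N)$, the traces of the holonomies of \emph{all} loops generate a dense algebra of gauge-invariant functions \cite{Dur80,Lev04}. That statement uses products and individual loops, and neither is available to us at the outset. Algebras of functions that are stable under the Laplacian are related to submetries in \cite{MR20,LMR25}, again with products allowed.

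The same question arises in quantum simulation. Alternating the two terms of a Hamiltonian is the Hamiltonian variational ansatz \cite{WHT15}, which is used for the $\Z_2$ gauge theory in \cite{Lum22}. Universality of two alternating Hamiltonians has been proved for certain spin systems with suitably chosen coefficients \cite{Llo18,MBZ20}. In the opposite direction, fragmentation of the Hilbert space has been described for Kogut--Susskind theories at large electric fields \cite{CBH25}. Corollary~\ref{cor:main}(c) shows that, for the models considered here, no splitting beyond that given by $\cS$ can be both exact and independent of the coupling. We know of no earlier determination of the reachable operators for a lattice gauge theory with a continuous non-abelian group.

\subsection{Main results}
For $f,h\in C^\infty(M,\R)$, set $\Gamma(f,h):=\langle\nabla f,\nabla h\rangle$ and $B(f):=\Gamma(f,f)$.

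\begin{definition}[Saturation space]
We denote by $\cA$ the smallest real vector space of functions that contains $W$ and is stable under $\Gamma$.
\end{definition}

\begin{definition}[Reachable operators]
A unitary operator $\mathcal U$ on $L^2(M)$ is \emph{approximately reachable with couplings in $I$} if, for all $\psi_1,\ldots,\psi_k\in L^2(M)$ and $\varepsilon>0$, there are $T>0$ and a piecewise constant $g:[0,T]\to I$ such that
\[\|\psi(T;\psi_j,g)-\mathcal U\psi_j\|_{L^2}<\varepsilon,\qquad 1\leq j\leq k.\]
It is so \emph{in small time} if one can also require $T\leq\varepsilon$.
\end{definition}

\begin{theorem}[Saturation by the Wilson action]
\label{thm:saturation}
Let $N\geq2$, $d\geq2$, $L\geq5$ and $\beta_p>0$. Then $\cA$ is dense in the space of $\cS$-invariant functions of $L^2(M,\R)$.
\end{theorem}

\begin{theorem}[Control by the coupling constant]
\label{thm:main}
Let $N\geq2$, $d\geq2$, $L\geq5$ and $\beta_p>0$, and fix $0<g_0<g_1$. For a unitary operator $\mathcal U$ on $L^2(M)$, the following are equivalent.
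\begin{enumerate}[\rm(i)]
\item $\mathcal U$ commutes with $\cS$.
\item $\mathcal U$ is approximately reachable with couplings in $\{g_0,g_1\}$.
\item $\mathcal U$ is a strong limit of finite products of the operators $e^{is\Delta}$ and $e^{isW}$, $s\geq0$.
\item $\mathcal U$ is approximately reachable in small time with couplings in $(0,\infty)$.
\end{enumerate}
\end{theorem}

The theorem concerns the whole of $L^2(M)$. It therefore covers the gauge-invariant states and all sectors with static charges, and it controls inequivalent sectors independently.

\begin{corollary}[States and conserved quantities]
\label{cor:main}
Under the same assumptions, the following hold.
\begin{enumerate}[\rm(a)]
\item A state $\psi_0$ can be steered arbitrarily close to $\psi_1$, in the sense of {\rm(ii)} or {\rm(iv)}, if and only if
\[\langle\psi_0\circ s,\psi_0\rangle=\langle\psi_1\circ s,\psi_1\rangle\qquad\text{for all }s\in\cS.\]
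\item Applied to the normalized constant function, the products in {\rm(iii)} give a dense subset of the $\cS$-invariant unit vectors.
\item A bounded operator that commutes with $e^{-itH(g)}$ for all $t$ and for two values of $g$ belongs to the von Neumann algebra generated by $\cS$.
\end{enumerate}
\end{corollary}

For example, take $N=2$ and pairwise distinct $\beta_p$. Charge conjugation is then a gauge transformation, and no lattice symmetry remains. On gauge-invariant states, the only invariants are the electric fluxes of 't~Hooft \cite{tH79}.

\begin{remark}
The short times in (iv) come from very large and very small couplings. For the bilinear equation with fixed drift $-\Delta$, we obtain controllability in large time only. The lattice is fixed, and we give no bound on the time in (ii) or on the number of factors in (iii).
\end{remark}

\subsection{Heuristic ideas}
The space $\cA$ is not defined to be stable under products, so the Stone--Weierstrass theorem does not apply to it. Its closure does contain the functions
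\[x\longmapsto W\bigl(\exp_x t\nabla f(x)\bigr),\qquad f\in\cA,\quad t\in\R.\]
Since $W$ is a sum of matrix coefficients, these are exponential sums in $t$. Each frequency is a signed sum of four eigenvalues, one from each link of a plaquette. At a generic point the frequencies are distinct, so the terms can be separated, as in Prony's method. The linear relations among the frequencies then reveal the lattice, and the amplitudes reveal the gauge field up to $\cS$. This is done in Section~\ref{sec:reconstruction}.

The same sums replace the missing products. We apply $\Gamma$ to two of them and average over large $t$. The limit has the form $\sum_am_a\cos(\zeta_ah)$, where $m_a>0$, the $\zeta_a$ are tangent vectors, and $h\in\cA$ is arbitrary. Cosines of linear forms do span an algebra, and this gives density in Section~\ref{sec:saturation}. Section~\ref{sec:global} passes from phases to all operators that commute with $\cS$. The facts about generic configurations are proved in Appendix~\ref{app}.

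\section{Preliminaries}
\label{sec:prelim}

The operator $H(g)$ is self-adjoint on $H^2(M)$ and has compact resolvent. We use two standard facts.
\begin{itemize}
\item If self-adjoint operators $A_k$ converge to $A$ on a common core, then $e^{itA_k}\to e^{itA}$ strongly \cite[Theorems~VIII.21 and~VIII.25]{RS72}.
\item If $A,A'$ are self-adjoint and $A+A'$ is essentially self-adjoint, then $(e^{itA/k}e^{itA'/k})^k\to e^{it(A+A')}$ strongly. This is Trotter's formula \cite[Theorem~VIII.31]{RS72}.
\end{itemize}

\subsection{The reachable group}
Let $\cG$ be the strongly closed subgroup of the unitary group generated by $e^{it\Delta}$ and $e^{itW}$, $t\in\R$. The recurrence argument in the next proof is classical; see for instance \cite{Key18}.

\begin{lemma}
\label{lem:group}
Each of the properties {\rm(ii)}, {\rm(iii)} and {\rm(iv)} is equivalent to $\mathcal U\in\cG$.
\end{lemma}

\begin{proof}
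By Trotter's formula, (ii) implies (iii), and (iv) implies $\mathcal U\in\cG$. For $s\geq0$ we have
\[e^{-isg^{-2}H(g)}\to e^{is\Delta}\quad(g\to\infty),\qquad e^{-isg^{2}H(g)}\to e^{isW}\quad(g\to0),\]
and the durations tend to zero. Hence (iii) implies (iv).

The unitary operators satisfying (ii) form a closed semigroup. Since $H(g_j)$ has pure point spectrum, there are $t_k\to\infty$ with $e^{-it_kH(g_j)}\to1$ strongly. The semigroup therefore contains $e^{-itH(g_j)}$ for all real $t$. Both $\Delta$ and $W$ are real linear combinations of $H(g_0)$ and $H(g_1)$, so it contains $\cG$.
\end{proof}

\subsection{Phase saturation}
Let $\fL$ be the set of bounded self-adjoint operators $T$ such that $e^{itT}\in\cG$ for all $t\in\R$. Functions are identified with multiplication operators. For smooth real $f$, put $T_f:=\nabla f\cdot\nabla+\frac12\Delta f$. Then $e^{sT_f}$ is the composition with the flow of $\nabla f$, multiplied by the square root of its Jacobian. The first limit in the proof below is that of \cite{DN25,CP23}, and the use of gradient flows comes from \cite{BP25}.

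\begin{lemma}
\label{lem:phases}
The set $\fL$ is a weakly closed real vector space, stable under $i[\cdot,\cdot]$ and under conjugation by $\cG$. If $f\in\fL$ is a smooth function, then $B(f)\in\fL$, and each $e^{sT_f}$ is a strong limit of operators $e^{iT}$ with $T\in\fL$. In particular, $\cA\subset\fL$.
\end{lemma}

\begin{proof}
The algebraic properties follow from the product formulas for bounded operators. The map $T\mapsto e^{itT}$ is strongly continuous on bounded self-adjoint operators. Hence $\fL$ is strongly closed, and it is weakly closed by convexity. As $\tau\downarrow0$, we have on the core $C^\infty(M)$
\[-\tau e^{-if/\sqrt\tau}\Delta e^{if/\sqrt\tau}\longrightarrow B(f),\qquad
\frac1\tau\bigl(e^{-i\tau\Delta}fe^{i\tau\Delta}-f\bigr)\longrightarrow-2iT_f .\]
The first family generates one-parameter subgroups of $\cG$, and the second belongs to $\fL$. Polarization gives the last assertion.
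\end{proof}

\subsection{The Wilson action along geodesics}
We identify $T_xM$ with $\g^{\sE}$ by right translation, so that $\exp_x\xi=(e^{\xi_e}x_e)_e$. The component of $\nabla f$ on the link $e$ is written $\nabla_ef$. Let $\overline{\cA}$ be the closure of $\cA$ in $C^\infty(M)$. It is stable under $\Gamma$ and consists of $\cS$-invariant functions.

\begin{lemma}
\label{lem:geodesic}
For $f\in\cA$, set $F_t(x):=\exp_xt\nabla f(x)$. Then $W\circ F_t=W+\sum_{k\geq1}t^kw_k$, where each $w_k$ is in the span of $\Gamma(\cA,\cA)$, and the series converges in $C^\infty(M)$ for every $t$. In particular, $W\circ F_t\in\overline{\cA}$.
\end{lemma}

\begin{proof}
The series converges because $W$ is a polynomial in the entries of $x_e^{\pm1}$ and the matrix exponential is entire. For small $t$, let $S_t$ solve $\partial_tS+\frac12B(S)=0$ with $S_0=f$. By induction, all $t$-derivatives of $S$ at $t=0$ lie in $\cA$. The method of characteristics gives $\partial_tF_t=\nabla S_t\circ F_t$. Hence
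\[k!\,w_k=\bigl(\partial_t+\Gamma(S_t,\cdot)\bigr)^{k-1}\Gamma(S_t,W)\big|_{t=0},\]
which has the stated form.
\end{proof}

\subsection{Weights and frequencies}
Let $\mathfrak a_0:=\{\theta\in\R^N:\sum_j\theta_j=0\}$, and let $\mu_j$ be the orthogonal projection on $\mathfrak a_0$ of the $j$th basis vector. Thus $\langle\mu_j,\mu_k\rangle=\delta_{jk}-1/N$. Set $\mathfrak a:=\mathfrak a_0^{\sE}$. Orient each plaquette, and let $\partial p\in\{0,\pm1\}^{\sE}$ be its boundary. The \emph{weights} of $p$ are the elements of
\[\sA_p:=\bigl\{\pm(\partial p(e)\,\mu_{j(e)})_{e\in\sE}\ :\ j:\sE\to\{1,\ldots,N\}\bigr\}\subset\mathfrak a,\qquad \sA:=\bigsqcup_p\sA_p .\]
The set $\sA$ spans $\mathfrak a$. Two distinct plaquettes have at most one common link. We call them \emph{adjacent} if they have one.

A vector $\xi\in T_xM$ is \emph{regular} if every $\xi_e$ has simple spectrum. We then write $\xi_e=i\sum_j\theta_{e,j}P_{e,j}$, with increasing $\theta_{e,j}$ and rank-one projections $P_{e,j}$, so that $\theta\in\mathfrak a$. Expanding the four exponentials gives
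\begin{equation}
\label{eq:expansion}
W_p(\exp_xt\xi)=\sum_{a\in\sA_p}c_ae^{it\omega_a},\qquad \omega_a:=\langle a,\theta\rangle,\qquad c_{-a}=\overline{c_a}.
\end{equation}
Up to a positive constant and complex conjugation, $c_a$ is the trace of the product $x_p$ in which each $x_e$ is replaced by $P_{e,j(e)}x_e$ and each $x_e^{-1}$ by $x_e^{-1}P_{e,j(e)}$. For $N=2$, each plaquette has the sixteen frequencies $2^{-1/2}\sum_{e\in p}\pm|\xi_e|$.

When $\xi=\nabla f(x)$ is regular, we write $\theta^f(x)$, $\omega_a^f(x)$ and $c_a^f(x)$. For $f=W+\epsilon h$ with $h\in\cA$, these are analytic in $(x,\epsilon)$. We omit the superscript when $f=W$. Using the projections of $\nabla W(x)$, define $\zeta_a(x)\in T_xM$ by
\[\zeta_a(x)_e:=i\sum_ja_{e,j}P_{e,j}.\]
Tangent vectors act on functions as derivations. First-order perturbation of simple eigenvalues gives
\begin{equation}
\label{eq:zeta}
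\omega_a^{W+\epsilon h}=\omega_a+\epsilon\,\zeta_ah+O(\epsilon^2).
\end{equation}
If the links of $p$ are oriented along $p$, the vectors $\zeta_a$, $a\in\sA_p$, are those with components $\pm i(P_e-1/N)$. Here $P_e$ is any spectral projection of $\nabla_eW$, and the sign is common to the four links. This description shows that each $s\in\cS$ maps the family $(\zeta_a(x))_a$ onto $(\zeta_a(sx))_a$.

\subsection{Generic configurations}
The next two statements are proved in Appendix~\ref{app}. A tangent vector is \emph{horizontal} if it is orthogonal to the gauge orbit.

\begin{proposition}
\label{prop:generic}
There is an $\cS$-invariant Borel set $M_0\subset M$ of full measure such that, at every $x\in M_0$, the vector $\nabla W(x)$ is regular and:
\begin{enumerate}[\rm(G1)]
\item $\langle m,\theta(x)\rangle\neq0$ for every nonzero $m\in\mathfrak a$ with rational coordinates;
\item $c_a(x)\neq0$ for every $a\in\sA$;
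\item $(\zeta_a\omega_b)(x)\neq0$ whenever $a\in\sA_p$, $b\in\sA_q$ and $p,q$ are adjacent;
\item for every plaquette $p$, the map $\cA\to\g^4$, $f\mapsto(\nabla_ef(x))_{e\in p}$, is onto.
\end{enumerate}
\end{proposition}

By (G1), the frequencies $\omega_a(x)$ are nonzero and pairwise distinct.

\begin{proposition}
\label{prop:action}
The set $M_*$ of points with trivial stabilizer in $\cS$ is open, connected and of full measure. At almost every point, horizontal vector fields and their brackets span the tangent space of $M$.
\end{proposition}

\section{Reconstruction of the gauge field}
\label{sec:reconstruction}

We first show that the set of weights determines the links and the plaquettes.

\begin{lemma}
\label{lem:weights}
Let $\ell$ be a linear automorphism of $\mathfrak a$ with $\ell\sA=\sA$. Then $\ell$ is orthogonal, and there is a permutation $\sigma$ of $\sE$ such that $\ell$ maps the summand of $e$ to that of $\sigma e$ by a permutation of coordinates followed by a sign $\varepsilon_e$. Moreover, $\sigma$ maps plaquettes to plaquettes, and $\ell\sA_p=\sA_{\sigma p}$.
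\end{lemma}

\begin{proof}
We have $\sum_j\mu_j=0$, and $\sum_j\mu_j\otimes\mu_j$ is the identity of $\mathfrak a_0$. Every link lies in $2(d-1)$ plaquettes. Hence $\sum_{a\in\sA}a\otimes a$ is a positive multiple of the identity, and $\ell$ is orthogonal.

Let $a\neq b$ be weights. If they belong to different plaquettes, then $|a-b|^2\geq6(1-1/N)\geq3$. If they belong to the same plaquette and have the same overall sign, then $|a-b|^2$ is twice the number of links on which they differ. This covers all cases when $N=2$. When $N\geq3$, opposite signs give $|a-b|^2\geq4(2-4/N)>2$.

The differences of squared length $2$ are therefore exactly the roots $\mu_j-\mu_k$ placed on a single link. They form one irreducible root system of type $A_{N-1}$ for each link. The map $\ell$ permutes these systems, and an automorphism of $A_{N-1}$ is a permutation of coordinates up to sign. The last assertion follows by looking at supports.
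\end{proof}

Next we identify the isometries that permute the plaquette terms.

\begin{lemma}
\label{lem:isometry}
Let $\sigma$ be a permutation of $\sE$ that maps plaquettes to plaquettes. Let $\Phi:M\to M$ have the form $\Phi(y)_{\sigma e}=u_e\kappa_e(y_e)^{\pm1}u'_e$, where $u_e,u_e'\in G$, the sign may depend on $e$, and $\kappa_e$ is the identity or complex conjugation. If $W_{\sigma p}\circ\Phi=W_p$ for all $p$, then $\Phi\in\cS$.
\end{lemma}

\begin{proof}
In this proof links carry both orientations. Choose the orientation of $\sigma e$ so that
\[\Phi(y)_{\sigma e}=k_e\kappa_e(y_e)k_{\bar e}^{-1},\qquad \sigma\bar e=\overline{\sigma e},\qquad\kappa_{\bar e}=\kappa_e .\]
For $N=2$, conjugation is inner, and we take every $\kappa_e$ to be the identity. Let $L_e(X)$ be the vector field that generates $y_e\mapsto e^{tX}y_e$. Then $\Phi_*L_e(X)=L_{\sigma e}(\alpha_eX)$, where $\alpha_e:=\Ad(k_e)\circ\kappa_e$.

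A \emph{corner} of $p$ is a pair of its oriented links with the same origin. Consider $\sum_eL_e(X_e)$, summed over the eight oriented links of $p$. If $y_p=y_1y_2y_3y_4$, the derivative of $W_p$ along this field is
\[\beta_p\Re\tr\bigl((Z_1+\Ad_{y_1}Z_2+\Ad_{y_1y_2}Z_3+\Ad_{y_1y_2y_3}Z_4)\,y_p\bigr),\]
where $Z_i$ is the difference of the two $X_e$ at the $i$th corner. The variables $y_1,y_2,y_3,y_p$ are independent. Hence the derivative vanishes identically if and only if all $Z_i$ are zero.

Apply this to $L_e(X)+L_{e'}(X)$, for a corner $(e,e')$, and to its image under $\Phi$. It follows that $(\sigma e,\sigma e')$ is a corner and that $\alpha_e=\alpha_{e'}$. Any two links leaving a vertex are joined by a chain of corners. So $\sigma$ is induced by a graph automorphism, and $\alpha_e$ depends only on $o(e)$. Since $\alpha_e$ determines $\kappa_e$ and the lattice is connected, $\kappa_e$ does not depend on $e$. Comparing maxima gives $\beta_{\sigma p}=\beta_p$.

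After composition with a lattice symmetry, a gauge transformation and possibly charge conjugation, we are left with $\Phi(y)_e=z_ey_e$, where $z_e$ is central. Evaluating $W_p\circ\Phi=W_p$ at the identity gives $z_p=1$.
\end{proof}

The following theorem says that a single one of the derivations $\zeta_a(x)$, restricted to $\cA$, determines the orbit of $x$.

\begin{theorem}[Reconstruction]
\label{thm:reconstruction}
Let $x,x'\in M_0$. Assume that there are $a,a'\in\sA$ such that $\zeta_a(x)h=\zeta_{a'}(x')h$ for all $h\in\cA$. Then $x'\in\cS x$.
\end{theorem}

\begin{proof}
\emph{Step 1: all frequencies agree.} Call a weight $a$ \emph{shared} if it satisfies the assumption for some $a'$. The equality then extends to $\overline\cA$. Let $a\in\sA_p$ be shared, and let $b\in\sA_q$ with $q$ adjacent to $p$. Take $f=W+\epsilon h$, where $h\in\cA$ and $\epsilon$ is small. By Lemma~\ref{lem:geodesic} and \eqref{eq:expansion}, the function
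\[t\longmapsto\sum_{m\in\sA}\bigl(\zeta_ac_m^f+it\,c_m^f\,\zeta_a\omega_m^f\bigr)(x)\,e^{it\omega_m^f(x)}\]
coincides with the corresponding function for $(x',a')$. By (G1)--(G3), its coefficient of $te^{it\omega_b^f(x)}$ is nonzero. Hence
\begin{equation}
\label{eq:shared}
\omega_b^f(x)=\omega^f_{b'}(x')
\end{equation}
for some $b'\in\sA$. The frequencies at $x'$ are distinct for $\epsilon=0$. So, for small $\epsilon$, the weight $b'$ is the unique one with $\omega_{b'}(x')=\omega_b(x)$, and it does not depend on $h$. By \eqref{eq:zeta}, $b$ is shared.

The adjacency graph of the plaquettes is connected. We obtain a bijection $b\mapsto b'=\ell b$ of $\sA$ such that \eqref{eq:shared} holds for all $b$, all $h\in\cA$ and all sufficiently small $\epsilon$.

\emph{Step 2: matching the links.} By (G1), a rational relation $\sum n_bb=0$ holds if and only if $\sum n_b\omega_b(x)=0$. The same is true at $x'$. Thus $\ell$ extends to a linear automorphism of $\mathfrak a$. Let $\sigma$ and $\varepsilon_e$ be given by Lemma~\ref{lem:weights}. Since $\ell$ is orthogonal, \eqref{eq:shared} says that $\theta^f(x')=\ell\theta^f(x)$. Therefore
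\begin{equation}
\label{eq:traces}
\tr\bigl(\nabla_{\sigma e}f(x')\bigr)^k=\tr\bigl(\varepsilon_e\nabla_ef(x)\bigr)^k,\qquad e\in\sE,\quad k\geq1.
\end{equation}
Both sides are polynomials in $\epsilon$. Taking $\epsilon=1$, we get \eqref{eq:traces} for every $f\in\cA$.

\emph{Step 3: matching the plaquette terms.} Sum \eqref{eq:traces} over $e$ with $k=2$, and polarize. This shows that all functions in $\Gamma(\cA,\cA)$ agree at $x$ and $x'$. By Lemma~\ref{lem:geodesic},
\[W(\exp_xt\nabla f(x))-W(x)=W(\exp_{x'}t\nabla f(x'))-W(x').\]
For $f=W+\epsilon h$ and small $\epsilon$, the frequencies are distinct and nonzero, so $c_b^f(x)=c^f_{\ell b}(x')$. Summing the terms with $b\in\sA_p$ at $t=1$ gives
\begin{equation}
\label{eq:plaquettes}
W_p(\exp_x\nabla f(x))=W_{\sigma p}(\exp_{x'}\nabla f(x')).
\end{equation}
By analyticity in $\epsilon$, this holds for every $f\in\cA$.

\emph{Step 4: construction of the symmetry.} By (G4) and the case $k=2$ of \eqref{eq:traces}, the rule $\tau_e(\nabla_ef(x)):=\nabla_{\sigma e}f(x')$ defines a linear isometry of $\g$. By \eqref{eq:traces}, $\varepsilon_e\tau_e$ preserves spectra. Extend $\varepsilon_e\tau_e$ complex-linearly to a unital map $\tau$ of $M_N(\C)$. It preserves Hermitian matrices and the forms $\tr X^2$ and $\tr X^3$. Polarizing these forms gives $\tau(X^2)=\tau(X)^2$. Such a Jordan automorphism is a unitary conjugation, possibly composed with transposition \cite{Kad51}.

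Consequently $e^{\tau_eX}=\widehat\tau_e(e^X)$, where $\widehat\tau_e(y)=v_e\kappa_e(y)^{\pm1}v_e^{-1}$ for some $v_e\in G$. Define
\[\Phi(y)_{\sigma e}:=\widehat\tau_e(y_ex_e^{-1})\,x'_{\sigma e}.\]
Then $\Phi(\exp_x\nabla f(x))=\exp_{x'}\nabla f(x')$ for all $f\in\cA$, and in particular $\Phi(x)=x'$. By (G4), the variables of $\exp_x\nabla f(x)$ on the four links of $p$ take all values in $G^4$. Thus \eqref{eq:plaquettes} gives $W_{\sigma p}\circ\Phi=W_p$ on $M$. Lemma~\ref{lem:isometry} shows that $\Phi\in\cS$.
\end{proof}

\section{Saturation by the Wilson action}
\label{sec:saturation}

Let $\mathcal V$ be the closure of $\cA$ in $L^2(M,\R)$. It contains $\overline\cA$ and is closed under bounded almost everywhere convergence. On $M_0$, set
\[m_a:=|c_a|^2|\nabla\omega_a|^2,\qquad m:=\sum_{a\in\sA}m_a .\]
These functions are positive by (G2) and (G3).

\begin{lemma}
\label{lem:cosine}
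For every $h\in\cA$, the function $\sum_am_a\cos(\zeta_ah)$ is bounded and belongs to $\mathcal V$.
\end{lemma}

\begin{proof}
For $t\geq1$, let $E_t^h(x):=W(\exp_x\nabla(tW+h)(x))$. This function belongs to $\overline\cA$ by Lemma~\ref{lem:geodesic}. The exponential $\g\to G$ is $1$-Lipschitz, so $|\nabla E_t^h|\leq C_ht$ on $M$. Hence the functions
\[J_R:=\frac1R\int_1^Rt^{-2}\,\Gamma(E_t^h,E_t^0)\,dt,\qquad R\geq1,\]
are uniformly bounded and belong to $\mathcal V$.

Fix $x\in M_0$. Near $x$ and for large $t$, use \eqref{eq:expansion} with $\xi=\nabla(W+h/t)$. By \eqref{eq:zeta} and analyticity in $(x,1/t)$,
\[t^{-1}\nabla E_t^h=i\sum_ac_a\,e^{i(t\omega_a+\zeta_ah)}\,\nabla\omega_a+O(1/t)\qquad\text{at }x.\]
By (G1), $\omega_a+\omega_b$ vanishes at $x$ only when $b=-a$. Only these pairs survive the averaging, and
\[\lim_{R\to\infty}J_R(x)=\sum_am_a(x)e^{i\zeta_a(x)h}=\sum_am_a(x)\cos(\zeta_a(x)h).\qedhere\]
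\end{proof}

In particular, $m$ is bounded and $\cS$-invariant.

\begin{proof}[Proof of Theorem~\ref{thm:saturation}]
The space $\cA$ has a countable basis $(h_k)$. Since $|\zeta_a|\leq2$, the formula $\iota(x,a):=(\zeta_a(x)h_k)_k$ defines a continuous map from $M_0\times\sA$ into the compact metrizable space
\[\mathcal Z:=\prod_k\bigl[-2\|\nabla h_k\|_\infty,\,2\|\nabla h_k\|_\infty\bigr].\]
We regard the points $z\in\mathcal Z$ as linear forms on $\cA$. The functions $z\mapsto\cos z(h)$, $h\in\cA$, span a unital algebra that separates $z$ from $z'$ unless $z'=\pm z$. By the Stone--Weierstrass theorem and Lemma~\ref{lem:cosine},
\begin{equation}
\label{eq:Q}
\sum_am_a\,Q(\iota(\cdot,a))\in\mathcal V
\end{equation}
for every even continuous function $Q:\mathcal Z\to\R$. By bounded convergence, the same holds when $Q$ is the indicator function of a compact symmetric set.

Let $C\subset M_0$ be compact and $\cS$-invariant. The set $\iota(C\times\sA)$ is compact and symmetric. By Theorem~\ref{thm:reconstruction}, it contains $\iota(x,a)$ if and only if $x\in C$. Thus \eqref{eq:Q} gives $m\mathbf 1_C\in\mathcal V$. By inner regularity, $m\mathbf 1_\Sigma\in\mathcal V$ for every invariant Borel set $\Sigma$. An invariant function $\varphi\in L^2$ that is orthogonal to $\mathcal V$ therefore satisfies $m\varphi=0$. Since $m>0$, we get $\varphi=0$.
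\end{proof}

\section{From phase control to global controllability}
\label{sec:global}

Let $\cN$ be the von Neumann algebra of operators that commute with $\cS$. For an irreducible representation $(\pi,V_\pi)$ of $\cS$ and an invariant open set $O\subset M_*$, let $\mathcal H_\pi(O)$ be the space of square-integrable equivariant maps $O\to V_\pi$. By the Peter--Weyl theorem,
\[\mathbf 1_O\,\cN\,\mathbf 1_O\simeq\prod_\pi\mathcal B(\mathcal H_\pi(O)).\]
Since $\cS$ acts freely on $M_*$, the elements of $\mathcal H_\pi(O)$ are the sections of a vector bundle over the manifold $O/\cS$, with fiber $V_\pi$.

By Theorem~\ref{thm:saturation} and Lemma~\ref{lem:phases}, $\fL$ contains every bounded invariant real function. Indeed, $f_k\to f$ in $L^2$ implies $e^{itf_k}\to e^{itf}$ strongly. Hence $\cG$ contains the group $\cG_O$ generated by the operators $e^{if}$ and $e^{T_f}$, where $f\in C_c^\infty(O,\R)$ is invariant. This group acts as the identity on $L^2(M\setminus O)$.

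\begin{lemma}
\label{lem:local}
If $O\subset M_*$ is open, invariant and connected, the restrictions to $L^2(O)$ of the elements of $\cG_O$ span a weakly dense subspace of $\mathbf 1_O\,\cN\,\mathbf 1_O$.
\end{lemma}

\begin{proof}
By the bicommutant theorem, it suffices to prove that the representations of $\cG_O$ on the spaces $\mathcal H_\pi(O)$ are irreducible and pairwise inequivalent. An intertwiner commutes with the phases. It is therefore the multiplication by a bounded measurable equivariant map $r:O\to\operatorname{Hom}(V_\pi,V_{\pi'})$.

It also commutes with the gradient flows. The gradients of invariant functions span the horizontal spaces, so the horizontal derivatives of $r$ vanish as distributions. By equivariance, the vertical derivatives of $r$ are linear in $r$. It follows that $r$ is smooth. Proposition~\ref{prop:action} now gives $dr=0$. Thus $r$ is constant, and Schur's lemma concludes the proof.
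\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $\cG\subset\cN$. By Lemma~\ref{lem:group} and the spectral theorem, it is enough to show that $\fL_\C:=\fL+i\fL$ equals $\cN$. By Lemma~\ref{lem:phases}, $\fL_\C$ is a weakly closed Lie algebra that is stable under adjoints.

Remove from $M_*$ the preimage of a small closed ball of $M_*/\cS$, and call the remaining set $O$. It is connected. Indeed, the gauge group is connected, and the quotient of $O$ by this group is a connected manifold of dimension at least two with finitely many disjoint closed balls removed. Put $P:=\mathbf 1_O$ and $P^\perp:=1-P$. Both projections belong to $\fL$ and have infinite rank in every $\mathcal H_\pi(M_*)$.

For $T\in\fL_\C$, we have $PTP^\perp=\frac12([P,T]+[P,[P,T]])\in\fL_\C$. Thus
\[\mathcal X:=P\fL_\C P^\perp=\fL_\C\cap P\cN P^\perp\]
is weakly closed. For $Y\in\mathcal X$ and $U\in\cG_O$, we have $UY=UYU^{-1}\in\mathcal X$. By Lemma~\ref{lem:local}, $\mathcal X$ is a left module over $P\cN P$. Hence $\mathcal X=P\cN R$, where $R\in\cN$ is the projection on the closed span of the ranges of the operators $Y^*$, $Y\in\mathcal X$.

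Set $R':=P^\perp-R$. For $T\in\fL_\C$, we have $PTR'=0$. Applying this to $[Y,T]$, with $Y\in\mathcal X$, gives $YTR'=0$. Hence $RTR'=0$, and so $(1-R')TR'=0$. Taking adjoints, we see that $R'$ commutes with $\fL_\C$. By Lemma~\ref{lem:phases}, it commutes with $\cG_{M_*}$. By Lemma~\ref{lem:local}, it is central in $\cN$. Since $R'P=0$, we conclude that $R'=0$.

We have shown that $\fL_\C$ contains $P\cN P^\perp$ and $P^\perp\cN P$. Fix $\pi$, and choose an orthonormal basis of $\mathcal H_\pi(M_*)$ adapted to $P$. Let $j,j'$ be indices in one of the two blocks, and let $k$ be an index in the other. The matrix units satisfy
\[[E_{jk},E_{kj'}]=E_{jj'}-\delta_{jj'}E_{kk}\longrightarrow E_{jj'}\qquad\text{weakly as }k\to\infty.\]
So $\fL_\C$ contains all matrix units, for every $\pi$, and $\fL_\C=\cN$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The condition in (a) is necessary because the propagators commute with $\cS$. Conversely, in a basis of $V_\pi$, the $\pi$-component of a state is a finite family of vectors in $\mathcal H_\pi(M_*)$. By Schur orthogonality, the condition says that the families of $\psi_0$ and $\psi_1$ have the same Gram matrix for each $\pi$. Some unitary element of $\cN$ then maps $\psi_0$ to $\psi_1$, and Theorem~\ref{thm:main} applies. Part (b) is the case of invariant states. In (c), the operator commutes with $\cG$ by Lemma~\ref{lem:group}, and hence with $\cN$. The bicommutant theorem gives the result.
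\end{proof}

\appendix
\section{Geometry of generic configurations}
\label{app}

We repeatedly use that a nonzero real-analytic function on the connected manifold $M$ vanishes only on a null set. The set of points at which $\nabla W$ is regular and (G1)--(G4) hold is Borel and $\cS$-invariant. To prove Proposition~\ref{prop:generic}, it remains to show that each condition holds almost everywhere.

\subsection{Frequencies and amplitudes}
We prove (G1)--(G3). Let $Z\subset\R^{\sE}$ be the span of the boundaries $\partial p$. It is the range of the symmetric matrix $K:=\sum_p\beta_p\,\partial p\,(\partial p)^\top$, whose diagonal entries are positive. Near the identity,
\begin{equation}
\label{eq:linear}
\nabla W(\exp_1Y)=-KY+O(|Y|^2),\qquad Y\in\g^{\sE}.
\end{equation}
We need two properties of $Z$.
\begin{enumerate}[\rm(Z1)]
\item If $e\neq e'$, some element of $Z$ vanishes on $e$ but not on $e'$.
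\item If $p,q$ are adjacent, the elements of $Z$ take arbitrary values on their seven links.
\end{enumerate}
For (Z1), note that $e'$ lies in at least two plaquettes, of which at most one contains $e$. For (Z2), let $e$ be a link of $p$ that is not in $q$. The coplanar neighbor of $p$ across $e$ contains none of the other six links. The same holds with $p$ and $q$ exchanged, and $\partial p$ takes care of the common link.

The regular elements of $Z\otimes\g$ form a connected dense open set $\Omega$, because eigenvalue collisions have codimension three. For $\xi\in\Omega\subset T_1M$, define $\theta$, $c_a$ and $\zeta_a$ from the spectral data of $\xi$. We claim that none of the following analytic functions on $\Omega$ vanishes identically.

\emph{The function $\langle m,\theta\rangle$, for $m\neq0$.} Suppose that it does, and fix $e$. By (Z1), some $\xi\in Z\otimes\g$ has $\xi_e=0$ and simple spectrum on every other link. Near this point, the contributions of the other links are analytic. So the function $X\mapsto\langle m_e,\theta(X)\rangle$ on $\g$ is analytic near $0$. It is homogeneous of degree one and $\Ad$-invariant, so it is linear, and therefore zero. This gives $m_e=0$ for every $e$, a contradiction.

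\emph{The function $c_a$.} It is a nonzero multiple of the trace of a product of four rank-one projections. By (Z2), these can be chosen equal.

\emph{The function $\langle K\zeta_a,\zeta_b\rangle$, for $a,b$ as in {\rm(G3)}.} It depends only on the seven links. By (Z2), we may average it over independent conjugations on these links. Only the term of the common link $e$ remains. It equals $K_{ee}\langle a_e,b_e\rangle=\pm K_{ee}(\delta_{jk}-1/N)$ for some $j,k$, which is nonzero.

Choose $\xi=-KY\in\Omega$ at which all these functions are nonzero, with $m$ ranging over the nonzero rational vectors. Let $x_\epsilon:=\exp_1\epsilon Y$. By \eqref{eq:linear}, as $\epsilon\downarrow0$,
\[\epsilon^{-1}\theta(x_\epsilon)\to\theta,\qquad c_a(x_\epsilon)\to c_a,\qquad(\zeta_a\omega_b)(x_\epsilon)\to-\langle K\zeta_a,\zeta_b\rangle .\]
Now take one of the quantities in (G1)--(G3), and form its product over all relabelings of the eigenvalues. The result is a symmetric rational function of the eigenvalues of each $\nabla_eW(x)$, with coefficients analytic in $x$. After multiplication by a power of the discriminants, it is analytic on $M$. It is nonzero at $x_\epsilon$ for small $\epsilon$. There are countably many quantities, so (G1)--(G3) hold almost everywhere.

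\subsection{Local gradients}
Let $\Pi:M_N(\C)\to\g$ be the orthogonal projection for the form $\Re\tr(X^*Y)$. Consider the class functions
\[\phi_k(y):=\tr(-i\Pi y)^k,\qquad y\in G,\quad 2\leq k\leq N.\]
The map $\Pi$ is an equivariant local diffeomorphism $G\to\g$ near $1$. So, if $y$ is close to $1$ and has simple spectrum, the gradients $\nabla\phi_k(y)$ form a basis of the centralizer $\mathfrak t_y$ of $y$ in $\g$.

\begin{lemma}
\label{lem:cluster}
Let $e$ be a link of a plaquette $q$, and let $r,r'$ be two distinct coplanar neighbors of $q$ that do not contain $e$. At almost every $x$, the $e$-components of the gradients of
\begin{equation}
\label{eq:cluster}
\phi_k(x_q),\qquad\Gamma(\phi_k(x_q),\phi_l(x_r)),\qquad\Gamma(\phi_k(x_q),\phi_l(x_{r'})),\qquad 2\leq k,l\leq N,
\end{equation}
span $\g$.
\end{lemma}

\begin{proof}
It suffices to find one such $x$. Transport the holonomies of $q,r,r'$ to an endpoint of $e$ along the other three links of $q$, and call the results $y,z,z'$. Up to signs, the functions \eqref{eq:cluster} are
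\[\phi_k(y),\qquad\langle\nabla\phi_k(y),\nabla\phi_l(z)\rangle,\qquad\langle\nabla\phi_k(y),\nabla\phi_l(z')\rangle.\]
The triple $(y,z,z')$ can be prescribed freely. Varying $x_e$ moves $y$ over $G$ and leaves $z,z'$ fixed.

Take $y$ diagonal, close to $1$ and with simple spectrum. Let $J$ be the matrix with entries $1$ for $|j-l|=1$ and $0$ elsewhere. Let $D:=\diag(e^{ij\alpha})$, where $0<\alpha<\pi/N$. Take $z=e^{i\epsilon J}$ with $\epsilon$ small, and $z'=DzD^{-1}$.

A variation of $y$ that annihilates all $\phi_k$ has the form $[Y,y]$, with $Y\in\g$ off-diagonal. If it annihilates the other functions too, then $Y$ is orthogonal to $[\mathfrak t_y,\mathfrak t_z]$ and to $[\mathfrak t_y,\mathfrak t_{z'}]$. For real $\delta$, the matrix $[\diag(\delta),J^k]$ is real antisymmetric and supported in $|j-l|\leq k$. Its outermost entries $\delta_j-\delta_{j+k}$ are arbitrary. By induction on $k$, $[\mathfrak t_y,\mathfrak t_z]$ spans $\mathfrak{so}(N)$. Similarly, $[\mathfrak t_y,\mathfrak t_{z'}]$ spans $D\,\mathfrak{so}(N)D^{-1}$. Together these spaces contain all off-diagonal elements of $\g$, so $Y=0$.
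\end{proof}

\begin{proof}[Proof of {\rm(G4)}]
Set $\mathcal D_x:=\{\nabla f(x):f\in\cA\}$. Its dimension is maximal on an open set $M_1$ of full measure. Let $\mathcal F$ be the space of real-analytic functions $h$ on $M$ such that $\nabla h(x)\in\mathcal D_x$ on $M_1$. By continuity, it suffices to check this almost everywhere.

Near a point of $M_1$, choose $f_1,\ldots,f_\rho\in\cA$ whose gradients form a basis of $\mathcal D$. Locally, the condition $h\in\mathcal F$ means that $h$ is a function of $(f_1,\ldots,f_\rho)$. In that case $\nabla h=\sum_j\lambda_j\nabla f_j$, where the $\lambda_j$ are also such functions. Hence $\mathcal F$ is stable under $\Gamma$.

Let $x\in M_1$ satisfy (G1) and (G2), and let $v\in T_xM$ be orthogonal to $\mathcal D_x$. Then $v$ annihilates $\overline\cA$. For $f=W+\epsilon h$, with $h\in\cA$ and $\epsilon$ small, Lemma~\ref{lem:geodesic} gives
\[\sum_a\bigl(vc_a^f+it\,c_a^f\,v\omega_a^f\bigr)e^{it\omega_a^f}=0\qquad\text{for all }t.\]
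So $vc_a^f=0$ and $v\omega_a^f=0$ for all $a$. The first identity shows that $W_p=\sum_{a\in\sA_p}c_a$ belongs to $\mathcal F$. The second shows that $v$ annihilates $\tr(-i\nabla_ef)^k$. This function is polynomial in $\epsilon$, so it belongs to $\mathcal F$ for all $f\in\cA$. By polarization and the local formula for $\nabla h$, we also get $\tr(-i\nabla_eh)^k\in\mathcal F$ for all $h\in\mathcal F$.

For $e\in q$, the matrix $\nabla_eW_q$ is conjugate to $\pm\beta_q\Pi x_q$. Hence $\phi_k(x_q)\in\mathcal F$, and all the functions \eqref{eq:cluster} belong to $\mathcal F$. Given $p$ and $e\in p$, apply Lemma~\ref{lem:cluster} with $q$ the coplanar neighbor of $p$ across $e$. The plaquettes $q,r,r'$ contain no link of $p$ other than $e$. So, almost everywhere, the projection of $\mathcal D_x$ on the four links of $p$ contains each of the four summands.
\end{proof}

\subsection{The action of the symmetry group}
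The bracket computation below is a lattice version of the curvature calculation for the gauge fibration in \cite{NR79}.

\begin{proof}[Proof of Proposition~\ref{prop:action}]
\emph{Generic freeness.} Let $s\in\cS$ fix $x\in M_0$. Its differential fixes $\nabla f(x)$ for every $f\in\cA$. It permutes the link summands and preserves spectra up to sign. By (G1) it preserves each summand, and by (G4) it is the identity on each. Hence $s=1$. So $M_*$ contains $M_0$, and it is the open set of principal orbits.

\emph{Connectedness.} The complement of $M_*$ is a finite union of orbit-type strata; see \cite[Chapter~3]{AB15}. We must exclude strata of codimension one. By the slice theorem, a point $x$ of such a stratum has a stabilizer $\{1,s\}$, and $s$ acts on the normal space to the orbit as a reflection. If a minus sign denotes the $(-1)$-eigenspace of $s$, this means that
\[\nu:=\dim(T_xM)^--\dim(\g^{\sV})^-=1.\]

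Suppose that $s$ acts trivially on the lattice. It acts on the summand of a vertex $v$ by an automorphism $\alpha_v$, and on that of a link $e$ by $\alpha_{o(e)}$. Since $sx=x$, the $\alpha_v$ are conjugate to one another. Then $\nu$ is a multiple of $|\sE|-|\sV|>1$, which is impossible.

Otherwise, $s$ induces a nontrivial automorphism of the lattice. It preserves plaquettes, hence collinearity and parallelism of links, so it is affine. For some coordinate direction, it fixes at most two points on each circle in that direction. The vertices and the midpoints of links lie on $dL^{d-1}$ such circles. The numbers $f_\sV$ of fixed vertices and $f_\sE$ of fixed unoriented links therefore satisfy $f_\sV+f_\sE\leq2dL^{d-1}$. The other vertices and links are exchanged in pairs. With $n=\dim\g$, we obtain
\[\nu\geq\frac n2(|\sE|-f_\sE)-\frac n2(|\sV|+f_\sV)\geq\frac n2L^{d-1}\bigl((d-1)L-2d\bigr)>1,\]
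which is again impossible.

\emph{Brackets.} For $\chi\in\g^{\sV}$, let $V_\chi$ be the Killing field of the corresponding gauge transformations. Its components are $\chi_{o(e)}-\Ad_{x_e}\chi_{t(e)}$. If $X,Y$ are horizontal vector fields, then
\[\langle V_\chi,[X,Y]\rangle=-2\langle\nabla_XV_\chi,Y\rangle=-\sum_e\bigl\langle\chi_{o(e)}+\Ad_{x_e}\chi_{t(e)},[X_e,Y_e]\bigr\rangle,\]
where the last brackets are those of $\g$. A vector orthogonal to the horizontal space has the form $V_\chi(x)$. Assume that it is also orthogonal to all brackets at $x$.

Fix a link $e$, and place it from $(0,0)$ to $(1,0)$ in a coordinate plane. Apply Lemma~\ref{lem:cluster} to $q=[0,1]^2$ with its upper and left neighbors. Apply it also to the image of these three plaquettes under the half-turn about the midpoint of $e$. Since $L\geq5$, the two triples have only the link $e$ in common. The functions \eqref{eq:cluster} are gauge invariant, so their gradients are horizontal. Take $X$ from the first triple and $Y$ from the second. Since $[\g,\g]=\g$, we find, for almost every $x$, that
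\[\chi_{o(e)}=-\Ad_{x_e}\chi_{t(e)}\qquad\text{for all }e.\]
Thus $\chi_v$ commutes with the holonomy, based at $v$, of every plaquette through $v$. Two such holonomies are independent. For almost every pair they have no common nonzero fixed vector in $\g$, as the pair $(y,z)$ in the proof of Lemma~\ref{lem:cluster} shows. Hence $\chi=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS05} A.~A. Agrachev and A.~V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AB15} M.~M. Alexandrino and R.~G. Bettiol, \emph{Lie Groups and Geometric Aspects of Isometric Actions}, Springer, 2015.

\bibitem{BMS82} J.~M. Ball, J.~E. Marsden and M.~Slemrod, \emph{Controllability for distributed bilinear systems}, SIAM J. Control Optim. 20 (1982), 575--597.

\bibitem{BP25} K.~Beauchard and E.~Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

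\bibitem{BDP26} R.~Buffe, A.~Duca and H.~Parada, \emph{Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings}, arXiv:2610.29952.

\bibitem{CMSB09} T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain, \emph{Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field}, Ann. Inst. H. Poincar\'e C 26 (2009), 329--349.

\bibitem{CP22} T.~Chambrion and E.~Pozzoli, \emph{Single-input perturbative control of a quantum symmetric rotor}, arXiv:2202.04689.

\bibitem{CP23} T.~Chambrion and E.~Pozzoli, \emph{Small-time bilinear control of Schr\"odinger equations with application to rotating linear molecules}, Automatica 153 (2023); arXiv:2207.03818.

\bibitem{CBH25} A.~N. Ciavarella, C.~W. Bauer and J.~C. Halimeh, \emph{Generic Hilbert space fragmentation in Kogut--Susskind lattice gauge theories}, preprint, 2025.

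\bibitem{DN25} A.~Duca and V.~Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, J. Eur. Math. Soc. 27 (2025).

\bibitem{Dur80} B.~Durhuus, \emph{On the structure of gauge invariant classical observables in lattice gauge theories}, Lett. Math. Phys. 4 (1980), 515--522.

\bibitem{tH79} G.~'t~Hooft, \emph{A property of electric and magnetic flux in non-Abelian gauge theories}, Nuclear Phys. B 153 (1979), 141--160.

\bibitem{Kad51} R.~V. Kadison, \emph{Isometries of operator algebras}, Ann. of Math. 54 (1951), 325--338.

\bibitem{Key18} M.~Keyl, \emph{Quantum control in infinite dimensions and Banach--Lie algebras: pure point spectrum}, preprint, 2018.

\bibitem{KS75} J.~Kogut and L.~Susskind, \emph{Hamiltonian formulation of Wilson's lattice gauge theories}, Phys. Rev. D 11 (1975), 395--408.

\bibitem{Lev04} T.~L\'evy, \emph{Wilson loops in the light of spin networks}, J. Geom. Phys. 52 (2004), 382--397.

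\bibitem{LMR25} S.~Lin, R.~A.~E. Mendes and M.~Radeschi, \emph{Manifold submetries from compact homogeneous spaces}, arXiv:2512.16606.

\bibitem{Llo18} S.~Lloyd, \emph{Quantum approximate optimization is computationally universal}, arXiv:1812.11075.

\bibitem{Lum22} L.~Lumia et al., \emph{Two-dimensional $\Z_2$ lattice gauge theory on a near-term quantum simulator: variational quantum optimization, confinement, and topological order}, PRX Quantum 3 (2022), 020320.

\bibitem{MS10} P.~Mason and M.~Sigalotti, \emph{Generic controllability properties for the bilinear Schr\"odinger equation}, Comm. Partial Differential Equations 35 (2010), 685--706.

\bibitem{MR20} R.~A.~E. Mendes and M.~Radeschi, \emph{Laplacian algebras, manifold submetries and the Inverse Invariant Theory Problem}, Geom. Funct. Anal. 30 (2020); arXiv:1908.05796.

\bibitem{MBZ20} M.~E.~S. Morales, J.~D. Biamonte and Z.~Zimbor\'as, \emph{On the universality of the quantum approximate optimization algorithm}, Quantum Inf. Process. 19 (2020), 291.

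\bibitem{NR79} M.~S. Narasimhan and T.~R. Ramadas, \emph{Geometry of $SU(2)$ gauge fields}, Comm. Math. Phys. 67 (1979), 121--136.

\bibitem{Par26} H.~Parada, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces}, arXiv:2610.29940.

\bibitem{Poz22} E.~Pozzoli, \emph{Classical and quantum controllability of a rotating asymmetric molecule}, arXiv:2108.01943.

\bibitem{RS72} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, Academic Press, 1972.

\bibitem{WHT15} D.~Wecker, M.~B. Hastings and M.~Troyer, \emph{Progress towards practical quantum variational algorithms}, Phys. Rev. A 92 (2015), 042303.

\end{thebibliography}

\end{document}
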